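\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\begin{document}

\title{Restricted Isometry of Column-row-wise Coded Exposure:
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

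\begin{abstract}
Column-row-wise coded exposure lets $K$ slow cameras record $T$ fast
frames per readout, with one control signal per row and per column of an
$N_x\times N_y$ sensor. The main theorem of Pournaghi and Wu states that
its $M\times N$ measurement matrix has the restricted isometry property
(RIP) of order $S$ in the Fourier basis once $M\geq c_2SL$, where
$L=\log^2S\log^2N$. We show that this theorem is false as stated, and so
cannot be proved at full strength. We prove it with $M$ enlarged by the
factor $\min\{n,1+(n+L)/T\}$, where $n=\min(N_x,N_y)$. For a fixed number
of cameras and isometry constant below $1/K$, the corrected bound is
optimal up to logarithms. We also prove the original bound conditionally
on the event that the original argument takes for granted. The proof is
short and self-contained. The earlier appeal to a theorem on suprema of
chaos processes is replaced by one application of Jensen's inequality and
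a union bound over a sequence of nets.
\end{abstract}

\begin{IEEEkeywords}
Coded exposure, compressive video, restricted isometry property,
block diagonal matrices, Rademacher chaos.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ast} physical events can be filmed with slow cameras if
every camera adds up a random selection of the target frames, and the
frames are afterwards separated by sparse recovery. Pournaghi and Wu
\cite{PW} proposed three ways of making the selection, called frame-wise,
pixel-wise and column-row-wise coded exposure. The last one is attractive
in hardware because it needs only $N_x+N_y$ control signals for $N_xN_y$
pixels. Their main result, Theorem~3 of \cite{PW}, asserts that this saving
is free: the restricted isometry property (RIP) is said to hold with the
same number of measurements as for independently controlled pixels.

Their analysis belongs to a well developed line of work. Rudelson and
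Vershynin proved the RIP of randomly sampled Fourier matrices by chaining,
with nets obtained from Maurey's empirical method \cite{RV08}. Krahmer
{\em et al.} bounded the suprema of a class of chaos processes in terms of
Talagrand's $\gamma_2$ functional, which made matrices with dependent rows
accessible \cite{KMR}. Eftekhari {\em et al.} applied that bound to random
block diagonal matrices \cite{EYRW}. The argument in \cite{PW} quotes both
the chaos bound of \cite{KMR} and an entropy lemma of \cite{EYRW}. Dirksen
later simplified the proof of the chaos bound \cite{Dirksen}, and his
version gives the shortest earlier route known to us. Recently, Burstein
{\em et al.} reduced the logarithmic factors for randomly sampled rows of
unitary matrices \cite{BIK}, which is a different measurement model.

In this paper we give a simpler proof that uses none of these results. We
cannot give it for the statement of \cite{PW} as it stands, because that
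statement is false. A video in which one frame copies the row code and the
next frame copies the column code has only $T(N_x+N_y)$ Fourier
coefficients, yet the cameras distort its energy by about $1/K$, however
many pixels they have. We therefore prove a corrected theorem. It contains
the original statement conditioned on the event assumed in the original
proof. The same argument gives Theorems~1 and~2 of \cite{PW}, on frame-wise
and pixel-wise exposure, at full strength. All our comments on \cite{PW}
refer to its arXiv version; we have not examined the later journal version.

Section~\ref{sec:model} describes the measurement matrices, and
Section~\ref{sec:rip} presents their RIP. Section~\ref{sec:limits} shows
why the correction is needed. Section~\ref{sec:adv} compares the proof with
earlier ones and credits its ingredients, and Section~\ref{sec:concl}
concludes. The proofs are in the two appendices.

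\section{Measurement Matrices of Coded Exposures}
\label{sec:model}

Let $f_t(u,v)$ be the value of frame $t$ at row $u$ and column $v$, where
$0\leq t<T$, $0\leq u<N_x$ and $0\leq v<N_y$. These values form a vector
$\f$ of length $N=TN_xN_y$. As in the appendix of \cite{PW}, the shutter
states $0,1$ are converted to the signs $1,-1$ and the measurements are
normalized. The $K$ cameras then deliver the $M=KN_xN_y$ numbers
\begin{equation}
(\A\f)_{k,u,v}=\frac{1}{\sqrt K}\sum_{t}b_k^{u,v}(t)f_t(u,v).
\label{eq:model}
\end{equation}
A Rademacher vector is a vector of independent uniform signs. In
pixel-wise exposure all the $b_k^{u,v}(t)$ together form such a vector. In
frame-wise exposure they do not depend on $(u,v)$ and are otherwise
independent. In column-row-wise exposure the exclusive OR of the control
signals becomes the product
\begin{equation}
b_k^{u,v}(t)=r_u^k(t)\,c_v^k(t),
\label{eq:cr}
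\end{equation}
where the row signs $r_u^k(t)$ and the column signs $c_v^k(t)$ together
form a Rademacher vector. We write $\A_{cr}$ for this last matrix.

Two Fourier bases $\Psi$ occur in \cite{PW}. The main text uses the 3D
discrete Fourier basis. The appendix uses the 1D basis of length $N$, with
$f_t(u,v)$ placed at position $t+Tu+TN_xv$. In both cases each basis vector
has the form
\begin{equation}
N^{-1/2}\alpha(u)\beta(v)\tau(t),\qquad |\alpha|=|\beta|=|\tau|=1.
\label{eq:product}
\end{equation}
The results of Section~\ref{sec:rip} hold for every orthobasis of this
form.

\begin{definition}
Let $\Omega$ be the set of $\x\in\mathbb{C}^N$ with $\|\x\|_2\leq1$ and at
most $S$ nonzero entries. The restricted isometry constant of $\A$ in the
basis $\Psi$ is
\[
\delta_S=\sup_{\x\in\Omega}\left|\|\A\Psi\x\|_2^2-\|\x\|_2^2\right| .
\]
\end{definition}

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and
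Frobenius norms. The canonical basis vectors are $\e_\ell$, logarithms are
natural, and
\[
L=\log^2S\,\log^2N,\qquad n=\min(N_x,N_y).
\]
In this notation the statement under study is the following.

\begin{definition}[Claim (Theorem 3 of \cite{PW})]
For each $0<\delta<1$ there are $c_1,c_2>0$, depending only on $\delta$,
such that $\A_{cr}$ has $\delta_S\leq\delta$ with probability
$>1-2e^{-c_1L}$ whenever $M\geq c_2SL$.
\end{definition}

The Claim is vacuous for $S=1$, so we assume $2\leq S\leq N$ throughout.

\section{RIP of Coded Exposures}
\label{sec:rip}

All three schemes are handled by one result on matrices that depend
linearly on random signs. It is of the type obtained in \cite{KMR,EYRW};
our contribution is its proof, given in Appendix~\ref{app:rip}.

\begin{theorem}
\label{th:linear}
For each $0<\delta<1$ there is a constant $a=a(\delta)$ with the following
property. Suppose that $\A\Psi\x=\F(\x)\bxi$, where $\bxi$ is a Rademacher
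vector and $\F$ is a fixed linear map from $\mathbb{C}^N$ to complex
matrices with $\|\F(\x)\|_F=\|\x\|_2$ for all $\x$. If
\[
\max_\ell\|\F(\e_\ell)\|_2^2\leq\frac{1}{aSL},
\]
then $\Pr(\delta_S>\delta)<e^{-L}$.
\end{theorem}

To apply it, put $\f=\Psi\x$. For frame-wise exposure, $\F(\x)$ is block
diagonal with $K$ copies of the $N_xN_y\times T$ matrix
$K^{-1/2}[f_t(u,v)]$, so $\|\F(\e_\ell)\|_2^2\leq1/K$. For pixel-wise
exposure it has one $1\times T$ block $K^{-1/2}[f_t(u,v)]$ for each
$(k,u,v)$, so $\|\F(\e_\ell)\|_2^2=1/M$. In both cases
$\|\F(\x)\|_F=\|\x\|_2$. The RIP thus holds for $M\geq aN_xN_ySL$ and for
$M\geq aSL$, respectively. These are Theorems~1 and~2 of \cite{PW}.

Column-row-wise exposure is linear in the column signs once the row signs
are fixed. Following \cite{PW}, we measure the effect of the row signs by
\[
R_*=\max_k\|\R^k\|_2,\qquad
\R^k=T^{-1/2}\left[r_u^k(t)\right]\in\mathbb{R}^{N_x\times T}.
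\]
Our main result, also proved in Appendix~\ref{app:rip}, is as follows.

\begin{theorem}
\label{th:main}
Let $0<\delta<1$, and let $\delta_S$ be the restricted isometry constant
of $\A_{cr}$.

(a) Fix any row signs. If $M\geq a(\delta)R_*^2SL$, then
$\delta_S\leq\delta$ with probability $>1-e^{-L}$ over the column signs.

(b) There is a constant $c_2$, depending only on $\delta$, such that
$\delta_S\leq\delta$ with probability $>1-2e^{-L}$ over all the signs
whenever
\begin{equation}
M\geq c_2\,\kappa\,SL,\qquad
\kappa=\min\left\{n,\;1+\frac{n+L}{T}\right\}.
\label{eq:count}
\end{equation}
\end{theorem}

Part (a) gives the Claim, with $c_1=1$ and $c_2=4a$, for every row code
with $R_*\leq2$. Part (b) gives the Claim unchanged whenever $\kappa$ is
bounded, for instance when $T\geq\max(n,L)$.

\section{Limits of Column-row-wise Coded Exposure}
\label{sec:limits}

The last chain of probability estimates in the appendix of \cite{PW}
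intersects the failure event with $\{R_*\leq2\}$ and does not add back the
probability of the complement. Each column of $\R^k$ has norm
$\sqrt{N_x/T}$, so the event $\{R_*\leq2\}$ is empty as soon as $N_x>4T$.
The next theorem, proved in Appendix~\ref{app:limits}, shows that no other
argument can close this gap.

\begin{theorem}
\label{th:limits}
Let $\delta_S$ be the restricted isometry constant of $\A_{cr}$, and let
$T\geq2$.

(a) In the 3D Fourier basis, if $S\geq T(N_x+N_y)$ and $\delta<1/K$, then
\[
\Pr(\delta_S\leq\delta)\leq\frac{1}{M(1/K-\delta)^2}.
\]

(b) In the 1D Fourier basis, fix $K$, $T$ and $\delta<1/K$, and let
$N_x=N_y=n\to\infty$ with $S=\lceil4Tn^{7/4}\rceil$. Then
$\Pr(\delta_S\leq\delta)\to0$.

(c) In the 3D Fourier basis, for every fixed $K$ there is a sequence of
parameters with $N_x=T$, $L\to\infty$ and $M/(SL)\to\infty$, along which
$\Pr(\delta_S\geq1)\geq e^{-o(L)}$.
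\end{theorem}

For example, take $K=2$, $T=16$, $\delta=0.4$, $N_x=N_y=n$ and $S=32n$.
Then $M=2n^2$ while $SL=O(n\log^4n)$, so the hypothesis of the Claim holds
for large $n$, whatever $c_2$ is. By part (a), the probability of the RIP
tends to zero instead of one. Part (b) refutes the Claim in the same way for
the other Fourier basis. Part (c) shows that its probability bound fails for
every $\delta$ and every $K$, even when $n\leq T$. Hence neither $n$ nor
$L$ can be deleted from the numerator in (\ref{eq:count}).

Theorems~\ref{th:main} and~\ref{th:limits} also locate the true threshold
in the 3D basis for fixed $\delta$ and $K<\min(T,1/\delta)$. Put
\[
S_*=\min\{M,\;2T\max(N_x,N_y)\}.
\]
Condition (\ref{eq:count}) holds when $SL^2$ is at most a small constant
times $S_*$. For $S>S_*$ the RIP fails with probability tending to one as
$M\to\infty$, either by part (a) or because any $M+1$ columns of
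$\A_{cr}\Psi$ are dependent. We do not know whether $M\geq c_2SL$ suffices,
with a weaker probability bound, when $K$ is large compared with $1/\delta$.

\section{Advantages of the Proposed Proof}
\label{sec:adv}

The route through \cite{KMR,Dirksen} decouples the supremum of the chaos
process and applies generic chaining to the decoupled process. It then
solves an inequality for the moments of a second supremum, and converts
moments into tails. For signs, one may instead bound the mean and quote a
concentration inequality for suprema of chaos \cite[Remark~3.4]{KMR}. The
$\gamma_2$ functional must still be estimated, which is usually done with
Dudley's integral, Maurey's method, a noncommutative Khintchine inequality
and a volumetric bound.

Our proof decouples only a single quadratic form, and leaves its random
variance in the exponent; see (\ref{eq:key}). It follows at once that the
isometry defect, divided by $1+\delta_S$, has sub-Gaussian increments. One
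union bound then gives $\delta_S\leq\frac{\delta}{2}(1+\delta_S)$ with the
required probability. No moment or concentration inequality for a supremum
is needed. A single family of nets, counted in two ways, serves at all
scales.

Several ingredients are borrowed. The random splitting behind
(\ref{eq:key}) is the standard decoupling device, used for instance in
\cite{RV13}. Exponential inequalities with a random variance are familiar
from self-normalized processes \cite{PKL}. Factoring a difference of squares
so as to bound $\delta_S$ in terms of itself comes from \cite{RV08,KMR}, as
does the use of Maurey's nets. Reading the tail bound directly from the
chain is in the spirit of \cite{Dirksen}. Our trace computation is a crude
form of the moment proof of the noncommutative Khintchine inequality
\cite{Buchholz}, and our bound on $R_*$ is the usual net argument
\cite{Vershynin}. Conditioning on the rows and the factorization leading to
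(\ref{eq:atom}) are due to \cite{PW}.

\section{Conclusions}
\label{sec:concl}

The RIP of all three coded exposure schemes follows from one elementary
inequality for quadratic forms in random signs. Frame-wise and pixel-wise
exposure satisfy the bounds stated in \cite{PW}. Column-row-wise exposure
satisfies the stated bound when $T$ is large enough, but not in general.
With fewer than $1/\delta$ cameras, the sparsity it supports uniformly is
limited by $T(N_x+N_y)$, the number of control bits of one camera. The
signals responsible for this limit depend on the code, so they do not
conflict with the good recovery of natural videos reported in \cite{PW}.

\appendices

\section{Proof of the RIP of Coded Exposures}
\label{app:rip}

We prove Theorem~\ref{th:linear} in three steps and then deduce
Theorem~\ref{th:main}. The letter $C$ denotes absolute constants that may
change from line to line. Let $a\geq3$, so that $\mu=(aSL)^{-1/2}<1$, and
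set
\[
Q(\x)=\|\F(\x)\bxi\|_2^2-\|\x\|_2^2,\quad
d(\x,\y)=\|\F(\x-\y)\|_2 .
\]
Then $\delta_S=\sup_\Omega|Q|$ and $\|\F(\e_\ell)\|_2\leq\mu$. Since $\F$
is injective, $d$ is the distance of a norm on $\mathbb{C}^N$.

\subsection{Increments}

Every real square matrix $\W$ satisfies
\begin{equation}
\E\exp\left(\bxi^{\top}\W\bxi-\tr\W-2\|\W\bxi\|_2^2-2\|\W\|_F^2\right)\leq1.
\label{eq:key}
\end{equation}
To see this, let $\bxi'$ be an independent copy of $\bxi$, and put
\[
\s=\bxi+\bxi',\qquad Y=(\bxi-\bxi')^{\top}\W\s-2\|\W\s\|_2^2 .
\]
Given $\s$, the entries of $\bxi-\bxi'$ are independent, and each is either
zero or uniform on $\{\pm2\}$. Since $\cosh 2w\leq e^{2w^2}$, we get
$\E e^Y\leq1$. The exponent in (\ref{eq:key}) equals $\E[Y\mid\bxi]$, so
(\ref{eq:key}) follows from Jensen's inequality.

Now take distinct $\x,\y\in\Omega$, write $d=d(\x,\y)$, and let $\W$ be the
entrywise real part of $\F(\x-\y)^*\F(\x+\y)$. Then
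\[
\bxi^{\top}\W\bxi-\tr\W=Q(\x)-Q(\y).
\]
Both $\F(\x)\bxi$ and $\F(\y)\bxi$ have norm at most $\sqrt{1+\delta_S}$,
and $\|\F(\x+\y)\|_F\leq2$. Hence, for every value of $\bxi$,
\[
\|\W\bxi\|_2\leq2d\sqrt{1+\delta_S},\qquad\|\W\|_F\leq2d .
\]
For $p>0$, apply (\ref{eq:key}) and Markov's inequality to $\pm\lambda\W$
with $\lambda=\sqrt p/(4d)$. Outside an event of probability at most
$2e^{-p}$ we obtain
$\lambda|Q(\x)-Q(\y)|\leq p+16\lambda^2d^2(1+\delta_S)$, and therefore
\begin{equation}
|Q(\x)-Q(\y)|\leq8\sqrt p\;d(\x,\y)\,(1+\delta_S).
\label{eq:incr}
\end{equation}
This is trivially true for $\x=\y$ as well.

\subsection{Nets}

Let $q=\lceil\log(1/\mu)\rceil$. Consider
$\X=\sum_{i=1}^m\varepsilon_i\B_i$, with independent uniform signs
$\varepsilon_i$ and fixed matrices satisfying $\|\B_i\|_2\leq\mu$ and
$\|\B_i\|_F\leq1$. Expand $\E\tr(\X\X^*)^q$. A term survives only if its
$2q$ indices can be matched in equal pairs, which leaves at most
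$(2q-1)!!\,m^q\leq(qm)^q$ terms. Each has modulus at most $\mu^{2q-2}$, as
we see by bounding two factors in the Frobenius norm and the others in the
spectral norm. Since $\|\X\|_2^{2q}\leq\tr(\X\X^*)^q$,
\begin{equation}
\E\|\X\|_2\leq\mu^{1-1/q}\sqrt{qm}\leq e\mu\sqrt{qm}.
\label{eq:trace}
\end{equation}

Let $\x\in\Omega$. The absolute values of the real and imaginary parts of
its entries sum to at most $\sqrt{2S}$. So $\x$ is the mean of a random
vector whose values are $\mathbf 0$ or $\sqrt{2S}\,\omega\e_\ell$, with
$\omega^4=1$ and $\ell$ in the support of $\x$. For $j\geq1$, let
$\bar\z$ be the average of $m=q4^j$ independent copies $\z_i$ of this
vector. Symmetrization, followed by (\ref{eq:trace}) with
$\B_i=\F(\z_i)/\sqrt{2S}$, gives
\[
\E\,d(\bar\z,\x)\leq
\frac2m\,\E\Big\|\sum_i\varepsilon_i\F(\z_i)\Big\|_2\leq\eta_j,
\quad \eta_j=8\mu\sqrt S\,2^{-j}.
\]
Thus some value of $\bar\z$ lies within $\eta_j$ of $\x$.

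As $\x$ ranges over $\Omega$, the number of possible values of $\bar\z$ is
at most $(4N+1)^m$. It is also at most $N^S(2m+1)^{2S}$, because
$m\bar\z/\sqrt{2S}$ has at most $S$ nonzero entries, whose real and
imaginary parts are integers in $[-m,m]$. For each possible value choose a
$d$-nearest point of $\Omega$. The chosen points form a set
$\Omega_j\subset\Omega$ such that every point of $\Omega$ is within
$2\eta_j$ of $\Omega_j$, and
\begin{equation}
\log|\Omega_j|\leq H_j:=C_0\,q\log N\cdot\min\{4^j,\,jS\},
\label{eq:net}
\end{equation}
with an absolute constant $C_0$. For $j=0$ we take
$\Omega_0=\{\mathbf 0\}$, which has the same covering property because
$d(\x,\mathbf 0)\leq\mu\|\x\|_1\leq\mu\sqrt S$.

\subsection{Union Bound}

For each $j\geq1$, apply (\ref{eq:incr}) with $p_j=2H_j+2j+L$ to all pairs
in $\Omega_j\times\Omega_{j-1}$. The probability that any of these
inequalities fails is at most
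\[
\sum_{j\geq1}e^{2H_j}\cdot2e^{-p_j}=\frac{2e^{-L}}{e^2-1}<e^{-L}.
\]
Suppose that none fails. Given $\x\in\Omega$, choose $\x_j\in\Omega_j$
within $2\eta_j$ of $\x$. Then $\x_0=\mathbf 0$, $\x_j\to\x$ and
$d(\x_j,\x_{j-1})\leq6\eta_j$. Summing the increments
$Q(\x_j)-Q(\x_{j-1})$ and taking the supremum over $\x$, we find
\begin{align}
\frac{\delta_S}{1+\delta_S}
&\leq C\mu\sqrt S\sum_{j\geq1}2^{-j}\sqrt{p_j}\nonumber\\
&\leq C\mu\sqrt S\left(\sqrt L+\log S\sqrt{q\log N}\right)
\label{eq:sum}\\
&\leq C\sqrt{(\log a)/a}.\label{eq:last}
\end{align}
Line (\ref{eq:sum}) uses (\ref{eq:net}) and
$\sum_j\min\{1,2^{-j}\sqrt{jS}\}\leq C\log S$. In this sum the terms with
$j\leq\log_2S$ are at most $1$, and the others are at most
$2^{-j/2}\sqrt j$. Line (\ref{eq:last}) uses $\mu\sqrt{SL}=a^{-1/2}$ and
$q\leq C\log a\log N$, which holds because $SL\leq N^5$.

Choose $a$ so that (\ref{eq:last}) is at most $\delta/2$. Then
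$\delta_S\leq\delta/(2-\delta)\leq\delta$, and Theorem~\ref{th:linear} is
proved.

\subsection{Column-row-wise Coded Exposure}

Fix the row signs, let $\bxi$ list the column signs, and put $\f=\Psi\x$.
By (\ref{eq:model}) and (\ref{eq:cr}), $\A_{cr}\Psi\x=\F(\x)\bxi$, where
$\F(\x)$ is block diagonal with one $N_x\times T$ block
\[
K^{-1/2}\left[r_u^k(t)f_t(u,v)\right]_{u,t}
\]
for each $(k,v)$. Summing the squared moduli of the entries gives
$\|\F(\x)\|_F=\|\x\|_2$. When $\x=\e_\ell$, the form (\ref{eq:product})
shows that this block is $M^{-1/2}\R^k$ multiplied on both sides by
diagonal unitary matrices. Hence
\begin{equation}
\|\F(\e_\ell)\|_2^2=R_*^2/M,
\label{eq:atom}
\end{equation}
and Theorem~\ref{th:main}(a) follows from Theorem~\ref{th:linear}.

For part (b) we may assume $N_x=n$, since (\ref{eq:cr}) and
(\ref{eq:product}) are symmetric in rows and columns. Put
$\theta=M/(aSL)$, so that $\theta\geq c_2\kappa/a$. By part (a), it
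suffices to show that $\Pr(R_*^2>\theta)\leq e^{-L}$. If $\kappa=n$, this
probability is zero for $c_2\geq a$, because $\|\R^k\|_F^2=n$.

Otherwise $D=\theta T$ satisfies $D\geq(c_2/a)(T+n+L)$. Take $1/4$-nets of
the unit spheres of $\mathbb{R}^n$ and $\mathbb{R}^T$, with at most $9^n$
and $9^T$ points. Then $\|\R^k\|_2\leq2\max\w^{\top}\R^k\w'$, the maximum
being over net points $\w,\w'$. Each $\w^{\top}\R^k\w'$ is a weighted sum of
independent signs whose squared weights add up to $1/T$. Hoeffding's
inequality and a union bound give
\[
\Pr(R_*^2>\theta)\leq K\,9^{n+T}e^{-D/8}.
\]
Here $K=aDLS/N\leq aDe^L$. If $c_2$ is large enough in terms of $a$, then
$aD\leq e^{D/16}$ and $D/16\geq3(T+n+L)$. The right side is then at most
$e^{-L}$, which proves Theorem~\ref{th:main}.

\section{Proof of the Limits of Column-row-wise Coded Exposure}
\label{app:limits}

\subsection{Proof of Theorem~\ref{th:limits}(a)}

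Put $\rho_u^k=r_u^k(0)r_u^k(1)$ and $\gamma_v^k=c_v^k(0)c_v^k(1)$. These
are independent uniform signs. Let $\g$ vanish outside frame $0$ and $\h$
outside frame $1$, with
\[
g_0(u,v)=\frac{\rho_u^1}{\sqrt{N_xN_y}},\qquad
h_1(u,v)=\frac{\gamma_v^1}{\sqrt{N_xN_y}} .
\]
Then $\f=(\g+\h)/\sqrt2$ is a unit vector. Since $\g$ does not depend on
$v$ and $\h$ does not depend on $u$, the signal $\f$ has at most
$TN_x+TN_y$ nonzero 3D Fourier coefficients. By (\ref{eq:model}) and
(\ref{eq:cr}),
\begin{align*}
(\A_{cr}\f)_{k,u,v}^2
&=\frac{\left(r_u^k(0)c_v^k(0)\rho_u^1+r_u^k(1)c_v^k(1)\gamma_v^1\right)^2}{2M}\\
&=\frac{1+\rho_u^k\rho_u^1\gamma_v^k\gamma_v^1}{M}.
\end{align*}
For $k=1$ the product of signs equals $1$. Summing over $k,u,v$ gives
\begin{equation}
\|\A_{cr}\f\|_2^2=1+\frac1K+Z,
\label{eq:defect}
\end{equation}
where
\[
Z=\frac1M\sum_{k=2}^K\sum_{u,v}\rho_u^k\rho_u^1\gamma_v^k\gamma_v^1 .
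\]
This sum consists of fewer than $M$ pairwise uncorrelated signs of mean
zero, so $\E Z^2\leq1/M$. The event $\delta_S\leq\delta$ forces
$|Z|\geq1/K-\delta$, and Chebyshev's inequality finishes the proof.

\subsection{Proof of Theorem~\ref{th:limits}(b)}

We use the same $\g$, $\h$ and $\f$, now read as sequences of length
$N=Tn^2$. The sequence $\g$ has period $Tn$, so it has at most $Tn$
nonzero 1D Fourier coefficients. A cyclic shift by $T$ positions changes at
most $n$ entries of $\h$, each by at most $2/n$. By Parseval's identity, the
Fourier coefficients of $\h$ satisfy
\[
\sum_{\ell}|\hat h(\ell)|^2\,
\big|e^{2\pi\mathrm{i}\ell/n^2}-1\big|^2\leq\frac4n .
\]
Let $\h'$ retain only the frequencies $\ell$ within $n^{7/4}$ of a multiple
of $n^2$. There are at most $T(2n^{7/4}+1)$ of them. At every other
frequency $|e^{2\pi\mathrm{i}\ell/n^2}-1|\geq4n^{-1/4}$, so
$\|\h-\h'\|_2^2\leq1/(4\sqrt n)$.

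Consequently $\f'=(\g+\h')/\sqrt2$ has at most $4Tn^{7/4}$ nonzero Fourier
coefficients, and $\|\f'-\f\|_2\to0$ uniformly in the signs. The
Cauchy--Schwarz inequality gives $\|\A_{cr}\|_2\leq\sqrt T$. Together with
(\ref{eq:defect}), this shows that
$\|\A_{cr}\f'\|_2^2-\|\f'\|_2^2\to1/K$ in probability, while
$\|\f'\|_2\to1$. Hence $\Pr(\delta_S\leq\delta)\to0$.

\subsection{Proof of Theorem~\ref{th:limits}(c)}

For an integer $m\to\infty$, take
\[
S=2^m,\quad T=N_x=2m,\quad J=\lceil m^{7/2}\rceil,\quad N_y=SJ .
\]
Then $L$ is of order $m^4$, and $M/(SL)=2KmJ/L\to\infty$. Let
$f_t(u,v)=1$ on the $J$ columns whose index $v$ is a multiple of $S$, and
$f_t(u,v)=0$ elsewhere. This signal is constant in $u$ and $t$ and has
period $S$ in $v$, so it has at most $S$ nonzero 3D Fourier coefficients.

Suppose that all row signs equal $1$, and that $\sum_tc_v^k(t)=0$ for every
$k$ and each of those $J$ columns. Then $\A_{cr}\f=\mathbf 0$, so
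$\delta_S\geq1$. Since $T$ is even, zero is the most likely of the $T+1$
values of a sum of $T$ signs. The event just described therefore has
probability at least
\[
2^{-KT^2}(T+1)^{-KJ}=e^{-O(m^{7/2}\log m)}=e^{-o(L)} .
\]
This completes the proof of Theorem~\ref{th:limits}.

\end{document}
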